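# Sharp Global Linear Convergence Rate of Proximal Generalized ADMM for Convex Composite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang & Xiao proved that the proximal generalized alternating direction method of multipliers (p-GADMM) with positive definite proximal terms converges Q-linearly under a calmness condition, after an unspecified number of iterations. Existing arguments give bounds on this threshold, and on the global contraction factor, that are quadratic in the ratio of the initial error to the radius of calmness. We prove that the true dependence is linear, and we allow semidefinite proximal terms. When the KKT point is unique, we obtain a one-step estimate that holds from the first iteration and is exact for the unit relaxation factor. For piecewise linear-quadratic problems we also show that, after an explicit delay, the KKT residual of the last iterate is $O(1/k)$, uniformly in the right-hand side and the linear costs. A small linear program shows that these bounds are sharp.

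**Key words:** Generalized ADMM, calmness, global linear convergence, iteration complexity.

## 1 Introduction

Let $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ be real inner product spaces of finite dimension. Given closed proper convex functions $f$ on $\mathcal Y$ and $g$ on $\mathcal Z$, linear operators $\mathcal A:\mathcal X\to\mathcal Y$ and $\mathcal B:\mathcal X\to\mathcal Z$, and $c\in\mathcal X$, we study the problem
$$
\min\ f(y)+g(z)\qquad \text{s.t.}\quad \mathcal A^*y+\mathcal B^*z=c. \tag{1.1}
$$
For $\sigma>0$, its augmented Lagrangian is
$$
\mathcal L_\sigma(y,z;x):=f(y)+g(z)-\langle x,\mathcal A^*y+\mathcal B^*z-c\rangle+\tfrac\sigma2\|\mathcal A^*y+\mathcal B^*z-c\|^2 .
$$

The alternating direction method of multipliers (ADMM) of Glowinski & Marroco [12] and Gabay & Mercier [11] minimizes $\mathcal L_\sigma$ in one block at a time. Eckstein & Bertsekas [8] added a relaxation factor $\rho\in(0,2)$, and Fazel et al. [9] added semidefinite proximal terms. Xiao, Chen & Li [28] combined both devices in the p-GADMM. With $\omega=(y,z,x)$, it reads
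$$
\begin{cases}
y^k:=\arg\min_y\ \mathcal L_\sigma(y,\tilde z^k;\tilde x^k)+\frac12\|y-\tilde y^k\|_{\mathcal S}^2,\\
x^k:=\tilde x^k-\sigma(\mathcal A^*y^k+\mathcal B^*\tilde z^k-c),\\
z^k:=\arg\min_z\ \mathcal L_\sigma(y^k,z;x^k)+\frac12\|z-\tilde z^k\|_{\mathcal T}^2,\\
\tilde\omega^{k+1}:=\tilde\omega^k+\rho(\omega^k-\tilde\omega^k).
\end{cases}\tag{1.2}
$$

Following the analysis of the semi-proximal ADMM by Han, Sun & Zhang [15], Wang & Xiao [27, Theorem 3.2] assumed that $\mathcal S,\mathcal T\succ0$ and that the inverse of the Karush–Kuhn–Tucker (KKT) mapping is calm. They proved that a weighted distance to the KKT set contracts at every iteration beyond some threshold.

The behavior beyond the threshold is now well understood. Sun et al. [24] identified (1.2) with a degenerate proximal point method in the sense of Bredies et al. [3]. The local theory of Luque [20] has been carried over to semidefinite metrics by Alcantara [1], Li, Rockafellar & Sun [18], and Ding, Lu & Yang [7]. Optimal local factors were studied by Tao & Yuan [25], and the necessity of error bounds by van Treek et al. [26] and Jiang [17].

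Less is known about the threshold itself. Let $d_k$ be the distance to the KKT set and $r_k$ the fixed-point residual, both in the natural metric of the method. Suppose that the distance is at most $\kappa$ times the residual wherever the residual is below $\delta$. Two arguments are in use.

The first waits until the general estimate
$$
r_k\le \frac{d_0}{\sqrt{\rho(2-\rho)(k+1)}} \tag{1.3}
$$
gives $r_k<\delta$, which takes on the order of $(d_0/\delta)^2$ iterations. The two-stage analysis of Lu & Yang [19] for linear programming is of this kind, and the order $k^{-1/2}$ in (1.3) is tight by Gu & Yang [13].

The second uses a modulus valid along the whole run, namely $\max\{\kappa,d_0/\delta\}$. This modulus enters the rate squared; see [27, Corollary 3.1] and Díaz et al. [6]. To our knowledge, a linear dependence on $d_0/\delta$ has been available for general problems (1.1) only by changing the algorithm, for example through Halpern acceleration [7, 24].

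We show that (1.2) has this linear dependence without any change. Put $b:=\kappa^2/(\rho(2-\rho))$.

- The threshold is $O(d_0/(\rho\delta))$, and $d_k^2$ contracts from $k=0$ by the factor $1-1/\max\{16b,\,2d_0/(\rho\delta)\}$ (Theorem 3.2).
- If the KKT point is unique, the optimal local factor $1-1/b$ holds for all $k\ge 2d_0/(\rho\delta)$. For $\rho=1$ we find the exact worst case of one step at every distance (Theorem 3.2).
- If $f$ and $g$ are piecewise linear-quadratic, then $r_k\le\sqrt2\,d_0/(\rho(k-m))$ for $k>m$. The delay $m$ depends neither on $\delta$, nor on $c$, nor on the linear parts of $f$ and $g$ (Theorem 3.3).

The gain comes from a nonnegative term in the Fejér identity that error-bound proofs usually discard. Fercoq [10] exploits a related gap term under a growth assumption. We show that local calmness alone forces this term to be large at every distant point where the error bound fails badly.

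Section 2 fixes notation and recalls calmness. Section 3 contains the results, their proofs and the example showing sharpness. Section 4 concludes.

## 2 Preliminaries

### 2.1 Notation and basic concepts

We write $\mathbf B$ for the closed unit ball and $\ln_+t:=\max\{\ln t,0\}$. Let $\Sigma_f\succeq0$ be a self-adjoint operator, possibly zero, such that $\langle\xi-\xi',y-y'\rangle\ge\|y-y'\|^2_{\Sigma_f}$ whenever $\xi\in\partial f(y)$ and $\xi'\in\partial f(y')$. Define $\Sigma_g$ in the same way. On $\mathcal Y\times\mathcal Z\times\mathcal X$ set
$$
\mathcal K(\omega):=\begin{pmatrix}\partial f(y)-\mathcal Ax\\ \partial g(z)-\mathcal Bx\\ \mathcal A^*y+\mathcal B^*z-c\end{pmatrix},\qquad
\mathcal R(\omega):=\begin{pmatrix}y-\operatorname{Prox}_f(y+\mathcal Ax)\\ z-\operatorname{Prox}_g(z+\mathcal Bx)\\ \mathcal A^*y+\mathcal B^*z-c\end{pmatrix}.
$$
The operator $\mathcal K$ is monotone, and $\bar\Omega:=\mathcal K^{-1}(0)=\mathcal R^{-1}(0)$ is the KKT set. Proximal mappings are nonexpansive, so
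$$
\|\mathcal R(\omega)\|\le\|\xi\|\qquad\text{for all }\xi\in\mathcal K(\omega). \tag{2.1}
$$

**Assumption 2.1.** The set $\bar\Omega$ is nonempty.

This assumption is in force throughout.

A mapping $Q$ of a Euclidean space into itself is *firmly nonexpansive* if
$$
\langle Qu-Qu',u-u'\rangle\ge\|Qu-Qu'\|^2\qquad\text{for all }u,u'. \tag{2.2}
$$
Such a mapping is maximal monotone. Hence its zero set is closed and convex, the closure of its range is convex, and $I+\tau Q$ is a bijection with nonexpansive inverse for every $\tau\ge0$ [23, Chapter 12]. In particular, $(I+\tau Q)^{-1}u$ is continuous in $\tau$.

### 2.2 Locally upper Lipschitzian mappings and calmness

**Definition 2.1.** We say that $\mathcal R^{-1}$ is *calm at* $\bar\omega\in\bar\Omega$, with modulus $\lambda$ and radius $\varepsilon_0>0$, if
$$
\operatorname{dist}(\omega,\bar\Omega)\le\lambda\|\mathcal R(\omega)\|\qquad\text{whenever }\|\omega-\bar\omega\|\le\varepsilon_0 .
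$$

The calmness assumption of [27] is stated in a space with two additional components. Setting them to zero gives the condition above.

**Definition 2.2** ([22]). A set-valued mapping $\Psi$ is *locally upper Lipschitzian* at $w_0$ with modulus $\kappa$ if $\Psi(w)\subseteq\Psi(w_0)+\kappa\|w-w_0\|\mathbf B$ for all $w$ near $w_0$.

A mapping $\Phi$ is *piecewise affine* if its domain space is covered by finitely many polyhedra $P_i=\{u:B_iu\le b_i\}$, with $\Phi(u)=L_iu+l_i$ on $P_i$.

**Proposition 2.1** (Robinson [22]). *If $\Phi$ is piecewise affine, then $\Phi^{-1}$ is locally upper Lipschitzian at every point, with one modulus that depends only on the operators $B_i$ and $L_i$.*

*Proof.* The sets $\Phi(P_i)$ are closed. So if $w$ is near $w_0$ and $w=\Phi(u)$ with $u\in P_i$, then $w_0\in\Phi(P_i)$. Apply Hoffman's bound [16] at $u$ to the consistent system $B_iu'\le b_i$, $L_iu'=w_0-l_i$. Its constant does not depend on the right-hand sides. ∎

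We also use two standard facts [23, 12.30 and 2.48]. The graph of the subdifferential of a convex piecewise linear-quadratic function is a finite union of polyhedra. An everywhere defined single-valued mapping with such a graph is piecewise affine.

## 3 Global linear convergence rate

We analyze the method in the following form.

> **Algorithm 1 (p-GADMM).**
>
> *Step 0.* Take $\sigma>0$, $\rho\in(0,2)$ and self-adjoint $\mathcal S,\mathcal T\succeq0$ with $\Sigma_f+\mathcal S+\sigma\mathcal A\mathcal A^*\succ0$ and $\Sigma_g+\mathcal T+\sigma\mathcal B\mathcal B^*\succ0$. Take any $\tilde\omega^0$.
>
> *Step 1.* For $k=0,1,\dots$, compute $\omega^k$ and $\tilde\omega^{k+1}$ by (1.2).

Define
$$
\mathcal M:=\begin{pmatrix}\mathcal S&0&0\\0&\mathcal T+\sigma\mathcal B\mathcal B^*&-\mathcal B\\0&-\mathcal B^*&\sigma^{-1}I\end{pmatrix},\qquad
\|\omega\|^2_{\mathcal M}=\|y\|_{\mathcal S}^2+\|z\|_{\mathcal T}^2+\sigma^{-1}\|x-\sigma\mathcal B^*z\|^2 .
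$$
Thus $\mathcal M\succeq0$, and $\mathcal M\succ0$ in the setting of [27]. On the range $\mathcal U$ of $\mathcal M^{1/2}$ put
$$
W(u):=(\mathcal M+\mathcal K)^{-1}\mathcal M^{1/2}u,\qquad Qu:=u-\mathcal M^{1/2}W(u),\qquad \bar{\mathcal U}:=\mathcal M^{1/2}\bar\Omega .
$$
Along the iterates we write
$$
u^k:=\mathcal M^{1/2}\tilde\omega^k,\qquad d_k:=\operatorname{dist}(u^k,\bar{\mathcal U})=\operatorname{dist}_{\mathcal M}(\tilde\omega^k,\bar\Omega),\qquad r_k:=\|Qu^k\| .
$$
Finally, for $u\in\mathcal U$ and $\bar u\in\bar{\mathcal U}$, let
$$
G(u,\bar u):=\langle Qu,u-\bar u\rangle-\|Qu\|^2 .
$$

The next theorem is known [3, 24, 28]. We include its short verification.

**Theorem 3.1.**

*(i) The mapping $(\mathcal M+\mathcal K)^{-1}$ is everywhere defined, single-valued and Lipschitz continuous. Hence $W$ has a Lipschitz constant $\ell>0$. Moreover, $\omega^k=W(u^k)$ and $u^{k+1}=u^k-\rho Qu^k$.*

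*(ii) The mapping $Q$ is firmly nonexpansive, $Q^{-1}(0)=\bar{\mathcal U}$, $G\ge0$, and $\|\mathcal R(W(u))\|\le\|\mathcal M\|^{1/2}\|Qu\|$.*

*(iii) For all $k\ge0$ and $\bar u\in\bar{\mathcal U}$,*
$$
\|u^k-\bar u\|^2-\|u^{k+1}-\bar u\|^2=\rho(2-\rho)r_k^2+2\rho\,G(u^k,\bar u), \tag{3.1}
$$
$$
r_k^2-r_{k+1}^2\ge\tfrac{2-\rho}{\rho}\|Qu^{k+1}-Qu^k\|^2. \tag{3.2}
$$

*(iv) The sequence $\{\omega^k\}$ converges to some $\omega^\infty\in\bar\Omega$. Also $u^k\to u^\infty:=\mathcal M^{1/2}\omega^\infty$ and $\|\omega^k-\omega^\infty\|\le2\ell d_k$.*

*Proof.* (i) The inclusion $(\xi_y,\xi_z,\xi_x)\in(\mathcal M+\mathcal K)(\omega)$ is equivalent to the triangular system
$$
\begin{aligned}
\xi_y+\sigma\mathcal A(\xi_x+c)&\in(\partial f+\mathcal S+\sigma\mathcal A\mathcal A^*)(y),\\
x&=\sigma(\xi_x+c-\mathcal A^*y),\\
\xi_z+2\mathcal Bx&\in(\partial g+\mathcal T+\sigma\mathcal B\mathcal B^*)(z).
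\end{aligned}
$$
Both operators on the right are maximal and strongly monotone, so they have everywhere defined Lipschitz inverses. For $\xi=\mathcal M\tilde\omega^k$, the system describes the first three lines of (1.2).

(ii) By definition, $\mathcal M^{1/2}Qu\in\mathcal K(W(u))$ and $u-Qu=\mathcal M^{1/2}W(u)$. Monotonicity of $\mathcal K$ gives (2.2), and (2.1) gives the residual bound. If $Qu=0$, then $W(u)\in\bar\Omega$ and $u=\mathcal M^{1/2}W(u)$. Conversely, $W(\mathcal M^{1/2}\bar\omega)=\bar\omega$ for $\bar\omega\in\bar\Omega$. Taking $u'=\bar u$ in (2.2) gives $G\ge0$.

(iii) Expanding the square gives (3.1). Inequality (3.2) is a rearrangement of (2.2) for the pair $u^k,u^{k+1}$.

(iv) By (3.1), $\{u^k\}$ is bounded and $r_k\to0$. So it has a cluster point $u^\infty\in\bar{\mathcal U}$, and it converges to that point by (3.1). Since $\|u^\infty-\bar u\|\le\|u^k-\bar u\|$ for all $\bar u\in\bar{\mathcal U}$, we get $\|u^k-u^\infty\|\le2d_k$. Now apply $W$. ∎

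Let $\Pi$ be the projection onto $\bar{\mathcal U}$. For $\kappa\ge1$, consider the error bound
$$
\operatorname{dist}(u,\bar{\mathcal U})\le\kappa\|Qu\| \tag{3.3}
$$
in two forms:

- **(C1)** *at $\bar u\in\bar{\mathcal U}$ with radius $\varepsilon$:* (3.3) holds whenever $\|u-\bar u\|\le\varepsilon$.
- **(C2)** *with radius $\delta$:* (3.3) holds whenever $\|Qu\|<\delta$.

We call a point $u$ *$(\kappa,\delta)$-regular* if either (C2) holds with radius $\delta$, or (C1) holds at $\Pi u$ with radius $6\kappa\delta$. This places no restriction on the distance from $u$ to $\bar{\mathcal U}$.

**Lemma 3.1.**

*(a) If $\mathcal R^{-1}$ is calm at $\bar\omega$ with modulus $\lambda$ and radius $\varepsilon_0$, then (C1) holds at $\mathcal M^{1/2}\bar\omega$ with $\kappa=1+\lambda\|\mathcal M\|$ and $\varepsilon=\varepsilon_0/\ell$.*

*(b) Condition (C2) holds with radius $\delta$ if and only if (C1) holds at every point of $\bar{\mathcal U}$ with radius $\kappa\delta$.*

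*(c) If $\mathcal R^{-1}$ is calm at $\omega^\infty$, there are $\kappa,\delta$ such that $u^k$ is $(\kappa,\delta)$-regular for all large $k$. If it is calm at every KKT point, there are $\kappa,\delta$ for which this holds for all $k\ge0$.*

*Proof.* (a) If $\|u-\mathcal M^{1/2}\bar\omega\|\le\varepsilon$, then $\|W(u)-\bar\omega\|\le\varepsilon_0$. By Theorem 3.1(ii),
$$
\operatorname{dist}(u,\bar{\mathcal U})\le\|Qu\|+\|\mathcal M\|^{1/2}\operatorname{dist}(W(u),\bar\Omega)\le(1+\lambda\|\mathcal M\|)\|Qu\|.
$$

(b) Assume (C2) and let $\operatorname{dist}(u,\bar{\mathcal U})\le\kappa\delta$. Then (3.3) holds by (C2) if $\|Qu\|<\delta$, and trivially otherwise.

Conversely, let $\|Qu\|<\delta$ and put $a_\tau:=(I+\tau Q)^{-1}u$. Since $u-a_\tau=\tau Qa_\tau$, monotonicity gives
$$
\|Qa_\tau\|\le\|Qu\|,\qquad \|a_\tau-\Pi u\|^2+\tau^2\|Qa_\tau\|^2\le\|u-\Pi u\|^2 .
$$
So $a_\tau$ is bounded and $Qa_\tau\to0$ as $\tau\to\infty$, whence $\operatorname{dist}(a_\tau,\bar{\mathcal U})\to0$. This distance is continuous in $\tau$. It never equals $\kappa\delta$, because (C1) would then give $\|Qa_\tau\|\ge\delta$. Therefore it is below $\kappa\delta$ at $\tau=0$, and (C1) applies to $a_0=u$.

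(c) If (C1) holds at $\bar u$ with radius $\varepsilon$, it holds with radius $\varepsilon/2$ at all points of $\bar{\mathcal U}$ within $\varepsilon/2$ of $\bar u$. Since $\Pi u^k\to u^\infty$, the first claim follows from (a). For the second, apply (a) also to the finitely many remaining points $\Pi u^k$. ∎

The following lemma turns the local error bound into a global one. Its first step finds a point of the graph of $Q$ near a convex combination of two such points. That step is the transportation formula combined with the Brøndsted–Rockafellar property for enlargements of monotone operators; see Burachik, Sagastizábal & Svaiter [4] and Burachik & Svaiter [5].

**Lemma 3.2.** *If $u$ is $(\kappa,\delta)$-regular, then*
$$
\sqrt{\operatorname{dist}(u,\bar{\mathcal U})}\le\sqrt{\kappa\|Qu\|}+\sqrt{G(u,\Pi u)/\delta}. \tag{3.4}
$$

*Proof.* Translate so that $\Pi u=0$, and write $w=Qu$, $d=\|u\|$, $r=\|w\|$ and $G=G(u,0)$. Suppose that (3.4) fails. Then $d>0$, $r>0$, and
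$$
\chi:=\sqrt{\kappa r/d}\in(0,1),\qquad G<(1-\chi)^2\delta d. \tag{3.5}
$$
In particular, (3.3) fails at $u$. We construct a second point where it fails, inside the region where it is assumed to hold.

*Step 1.* Let $t\in(0,1)$ and $\eta_1,\eta_2>0$ satisfy $tG<\eta_1\eta_2$. We claim that some $a\in\mathcal U$ satisfies
$$
\|a-tu\|<\eta_1,\qquad\|Qa-tw\|<\eta_2 .
$$
Put $\tau=\eta_1/\eta_2$ and solve $a+\tau Qa=tu+\tau tw$. With $e:=Qa-tw$ we have $a-tu=-\tau e$. Applying (2.2) to the pairs $(u,a)$ and $(0,a)$ gives
$$
\begin{aligned}
0&\le t\big[\langle w-Qa,u-a\rangle-\|w-Qa\|^2\big]+(1-t)\big[\langle Qa,a\rangle-\|Qa\|^2\big]\\
&=\langle e,a-tu\rangle-\|e\|^2+t(1-t)G .
\end{aligned}
$$
Thus $\tau\|e\|^2\le tG<\eta_1\eta_2$. Hence $\|e\|<\eta_2$ and $\tau\|e\|<\eta_1$.

*Step 2.* For $s\in(\chi^2,1)$, take $\eta_1=(1-s)td$ and $\eta_2=(s-\chi^2)td/\kappa$. Step 1 applies provided that
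$$
G<(1-s)(s-\chi^2)\,td^2/\kappa. \tag{3.6}
$$
Since $\Pi u=0$, we have $\operatorname{dist}(tu,\bar{\mathcal U})=td$. Also $tr=\chi^2td/\kappa$. The point $a$ therefore satisfies
$$
\operatorname{dist}(a,\bar{\mathcal U})>s\,t\,d>\kappa\|Qa\|,\qquad\|a\|<(2-s)td. \tag{3.7}
$$

*Step 3.* Suppose that (C2) holds. Then $r\ge\delta$, because (3.3) fails at $u$. Choose
$$
s=\chi,\qquad t=\frac{\kappa\delta}{\chi d}=\frac{\chi\delta}{r}<1 .
$$
The right side of (3.6) equals $(1-\chi)^2\delta d$, so (3.6) follows from (3.5). By (3.7), the bound (3.3) fails at $a$ although $\|Qa\|<\delta$. This contradicts (C2).

Suppose instead that (C1) holds at $0$ with radius $6\kappa\delta$. Then $d>6\kappa\delta$. Choose
$$
s=\frac{1+\chi^2}{2},\qquad t=\frac{4\kappa\delta}{d}<1 .
$$
The right side of (3.6) equals $(1-\chi^2)^2\delta d\ge(1-\chi)^2\delta d$, so (3.6) holds again. By (3.7), the bound (3.3) fails at $a$ although $\|a\|<\frac32td=6\kappa\delta$. This contradicts (C1). ∎

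We now state the main result.

**Theorem 3.2.** *Consider Algorithm 1. Let $\kappa\ge1$, $\delta>0$, $\theta\in(0,1)$, and $b:=\kappa^2/(\rho(2-\rho))$.*

*(i) If $u^k$ is $(\kappa,\delta)$-regular, then*
$$
d_k^2-d_{k+1}^2\ge\min\Big\{2(1-\theta)^2\rho\delta\,d_k,\ \frac{\theta^4}{b}\,d_k^2\Big\}. \tag{3.8}
$$
*If in addition $d_k\le\kappa\delta$, then $d_{k+1}^2\le(1-1/b)d_k^2$.*

*(ii) If every $u^k$ is $(\kappa,\delta)$-regular, then*
$$
d_{k+1}^2\le\Big(1-\frac{\theta^4}{b}\Big)d_k^2\qquad\text{for all }k\ge\bar k:=\frac{d_0}{(1-\theta)^2\rho\delta}, \tag{3.9}
$$
$$
d_{k+1}^2\le\Big(1-\frac1{\max\{16b,\ 2d_0/(\rho\delta)\}}\Big)d_k^2\qquad\text{for all }k\ge0. \tag{3.10}
$$

*(iii) If the KKT point is unique and (C1) holds with radius $\kappa\delta$, then*
$$
d_{k+1}^2\le d_k^2-\rho\max_{0\le s\le\delta}\Big(2sd_k-\frac{\kappa^2s^2}{2-\rho}\Big)\qquad\text{for all }k\ge0. \tag{3.11}
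$$
*In particular, $d_{k+1}^2\le(1-1/b)d_k^2$ whenever $d_k\le\kappa^2\delta/(2-\rho)$, and this is the case for all $k\ge2d_0/(\rho\delta)$.*

*Proof.* Write $\Delta_k:=d_k^2-d_{k+1}^2$. If $d_k=0$, the sequence $\{u^j\}$ is constant from index $k$ on. So we consider only indices with $d_k>0$, for which
$$
d_k-d_{k+1}\ge\Delta_k/(2d_k). \tag{3.12}
$$

(i) Taking $\bar u=\Pi u^k$ in (3.1) gives
$$
\Delta_k\ge\rho(2-\rho)r_k^2+2\rho\,G(u^k,\Pi u^k).
$$
By Lemma 3.2, either $\kappa r_k\ge\theta^2d_k$ or $G(u^k,\Pi u^k)\ge(1-\theta)^2\delta d_k$. This proves (3.8). If $d_k\le\kappa\delta$, then (3.3) holds at $u^k$, by (C1) or by Lemma 3.1(b). Hence $\Delta_k\ge d_k^2/b$.

(ii) Suppose that the first term in (3.8) is the smaller one at index $k$. Since $\{d_j\}$ is nonincreasing, the same is true for all $j\le k$. By (3.12),
$$
0<d_k\le d_0-k(1-\theta)^2\rho\delta,
$$
so $k<\bar k$. This proves (3.9). For (3.10), take $\theta=\frac12$ in (3.8) and use $d_k\le d_0$.

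(iii) Translate so that $\bar{\mathcal U}=\{0\}$. By Lemma 3.1(b), (C2) holds. Write $u=u^k$, $w=Qu$ and $n=u/d_k$, and fix $s\in(0,\delta)$.

For $\tau>0$, solve $Qa_\tau+\tau a_\tau=sn$. Since $\langle Qa_\tau,a_\tau\rangle\ge0$, we have $\|Qa_\tau\|\le s$, and (C2) gives $\|a_\tau\|\le\kappa s$. A cluster point as $\tau\downarrow0$ is a point $a$ with
$$
Qa=sn,\qquad\|a\|\le\kappa s .
$$
Put $h:=G(a,0)=s\langle n,a\rangle-s^2\ge0$, so that $\|a-2sn\|^2=\|a\|^2-4h$. Inequality (2.2) for the pair $(u,a)$ reads
$$
\langle w,u\rangle\ge\|w\|^2+\langle w,a-2sn\rangle+sd_k-h .
$$
Consequently,
$$
\begin{aligned}
\frac{\Delta_k}{\rho}=2\langle w,u\rangle-\rho\|w\|^2
&\ge(2-\rho)\|w\|^2+2\langle w,a-2sn\rangle+2sd_k-2h\\
&\ge2sd_k-2h-\frac{\|a\|^2-4h}{2-\rho}\ \ge\ 2sd_k-\frac{\kappa^2s^2}{2-\rho}.
\end{aligned}
$$
By continuity this holds for all $s\in[0,\delta]$, which is (3.11).

If $d_k\le\kappa^2\delta/(2-\rho)$, the choice $s=(2-\rho)d_k/\kappa^2$ gives $\Delta_k\ge d_k^2/b$. Otherwise the choice $s=\delta$ gives $\Delta_j\ge\rho\delta d_j$ for all $j\le k$. Then (3.12) forces $k<2d_0/(\rho\delta)$. ∎

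By Lemma 3.1(c), calmness at the limit makes part (i) applicable for all large $k$. This recovers the eventual Q-linear convergence of [27, Theorem 3.2], here in the metric $\mathcal M$ and with semidefinite $\mathcal S,\mathcal T$.

When the KKT point is unique, the hypothesis of [27] and Lemma 3.1(a) give the explicit statement
$$
d_{k+1}^2\le\Big(1-\frac{\rho(2-\rho)}{(1+\lambda\|\mathcal M\|)^2}\Big)d_k^2\qquad\text{for all }k\ge\frac{2\ell(1+\lambda\|\mathcal M\|)\,d_0}{\rho\,\varepsilon_0}.
$$
When there are several KKT points, part (ii) needs calmness at the projections of all the iterates, and not only at the limit. It then gives $d_k\le\eta<d_0$ within
$$
\lceil\bar k\rceil+\lceil2b\theta^{-4}\ln(d_0/\eta)\rceil
$$
iterations.

For piecewise linear-quadratic problems, no calmness assumption is needed.

**Corollary 3.1.** *Let $f$ and $g$ be convex piecewise linear-quadratic. Then $Q$ is piecewise affine, and there is $\kappa\ge1$ such that*
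$$
Q^{-1}\text{ is locally upper Lipschitzian at every point with modulus }\kappa. \tag{3.13}
$$
*One such $\kappa$ works for every $c$ and after adding any linear functions to $f$ and $g$. For each of these problems that has a KKT point, there is $\delta>0$ such that (3.9) and (3.10) hold from every starting point.*

*Proof.* The graph of $\mathcal M+\mathcal K$ is a finite union of polyhedra. By Theorem 3.1(i), $(\mathcal M+\mathcal K)^{-1}$ is piecewise affine, and so is $Q$. The stated changes of data add a constant vector to $\mathcal K$. They only translate the argument of $(\mathcal M+\mathcal K)^{-1}$, and so leave the operators $B_i,L_i$ describing $Q$ unchanged. Proposition 2.1 gives (3.13). Property (3.13) at the origin is (C2) for some $\delta>0$. ∎

Unlike $\kappa$, the radius $\delta$ can be arbitrarily small when the data are close to degenerate. We next derive a bound that does not involve $\delta$.

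For the proximal minimization of a convex function, the decrease of the function values yields an $O(1/k)$ residual; see Güler [14]. The operator $\mathcal K$ is not a subdifferential. However, (3.13) bounds the curl of $Q^{-1}$, and this provides a substitute for the function values.

Let $Q$ be piecewise affine. Its range $D$ is closed, and hence convex. Fix $\bar u\in\bar{\mathcal U}$ and put
$$
P(w):=Q^{-1}(w)-w-\bar u\qquad(w\in D).
$$
By (2.2), $P$ is monotone, and $0\in P(0)$. For $w,w'\in D$ define
$$
J(w,w'):=\int_0^1\langle p(t),w'-w\rangle\,dt,\qquad p(t)\in P\big(w+t(w'-w)\big).
$$
By monotonicity, the integrand is nondecreasing, and it is independent of the selection $p(t)$ except at countably many $t$. So $J$ is well defined, antisymmetric, and additive under subdivision of the segment. Moreover,
$$
\langle p,w'-w\rangle\le J(w,w')\le\langle p',w'-w\rangle\qquad\text{for }p\in P(w),\ p'\in P(w'). \tag{3.14}
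$$
We write $|w\wedge w'|:=(\|w\|^2\|w'\|^2-\langle w,w'\rangle^2)^{1/2}$.

**Lemma 3.3.** *Let $Q$ be piecewise affine and satisfy (3.13) with $\kappa\ge1$. Put $\mu:=\sqrt{\kappa^2-1}$. Then, for all $w,w'\in D$,*
$$
|J(0,w)+J(w,w')-J(0,w')|\le\mu\,|w\wedge w'| .
$$

*Proof.* If $w$ and $w'$ are linearly dependent, the left side vanishes by additivity. Otherwise, let $E$ be the plane they span, $\pi$ the orthogonal projection onto $E$, and $\Gamma\subseteq D$ the triangle with vertices $0,w,w'$. For the polyhedra $P_i$ on which $Q$ is affine, consider the convex sets
$$
H_i:=\{(Qu,\pi u):u\in P_i,\ Qu\in\Gamma\},\qquad\Gamma_i:=Q(P_i)\cap\Gamma .
$$
The polygons $\Gamma_i$ with nonempty interior in $E$ cover $\Gamma$. Fix one of them.

Every element $(\xi,\eta)$ of the linear space parallel to the affine hull of $H_i$ is a multiple of a difference of points of $H_i$. By (2.2), it satisfies $\langle\xi,\eta\rangle\ge\|\xi\|^2$. The first components of this space fill $E$. If $(0,\eta_0)$ belongs to it, then $\langle\xi,\eta+t\eta_0\rangle\ge0$ for all its elements $(\xi,\eta)$ and all real $t$, so $\eta_0=0$. Hence $H_i$ is the graph over $\Gamma_i$ of an affine map $A_i$. Its linear part $N$ satisfies $\langle\xi,N\xi\rangle\ge\|\xi\|^2$.

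Let $v_0$ be interior to $\Gamma_i$, and let $u_0\in Q^{-1}(v_0)$. Then $\langle v-v_0,A_i(v)-\pi u_0\rangle\ge0$ for all $v\in E$ near $v_0$, which forces $\pi u_0=A_i(v_0)$. Property (3.13) at $v_0$ now gives $\|N\|\le\kappa$. In an orthonormal basis of $E$, the diagonal entries of $N$ are at least $1$ and its columns have norm at most $\kappa$. Therefore
$$
|N_{21}-N_{12}|\le2\mu .
$$

Cut $\Gamma$ along all lines containing an edge of one of these polygons. Each resulting convex cell lies in some two-dimensional $\Gamma_i$, and on that cell $A_i(v)-v-\pi\bar u\in\pi P(v)$. By Green's formula, the sum of $J$ over the oriented edges of the cell is at most $2\mu$ times its area in absolute value. When these sums are added, the interior edges cancel, because $J$ does not depend on the selection. Since $\Gamma$ has area $\frac12|w\wedge w'|$, the lemma follows. ∎

**Theorem 3.3.** *Let $f$ and $g$ be convex piecewise linear-quadratic, let $\kappa\ge1$ satisfy (3.13), and let $b=\kappa^2/(\rho(2-\rho))$. For $\theta\in(0,1)$ put*
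$$
\gamma:=\frac{b}{4\theta(1-\theta)},\qquad m:=\Big\lceil(1+\gamma)\ln_+\frac{\kappa^2}{2\theta(2-\rho)^2}\Big\rceil .
$$
*Then, for every starting point and all $k>m$,*
$$
\|\mathcal M\|^{-1/2}\|\mathcal R(\omega^k)\|\le r_k\le\frac{d_0}{\sqrt{1-\theta}\ \rho\,(k-m)}. \tag{3.15}
$$
*For $\theta=\frac12$, the delay is $m=\lceil2(1+b)\ln_+(\kappa/(2-\rho))\rceil$.*

*Proof.* The first inequality is in Theorem 3.1(ii). Take $\bar u=\Pi u^0$, and set
$$
w^k:=Qu^k,\qquad p^k:=u^k-w^k-\bar u\in P(w^k),\qquad G_k:=G(u^k,\bar u)=\langle w^k,p^k\rangle .
$$
Define $F_k:=G_k-J(0,w^k)$. By (3.14), $0\le F_k\le G_k$.

With $e:=w^{k+1}-w^k$, we have $p^k-p^{k+1}=\rho w^{k+1}+(1-\rho)e$. Lemma 3.3 and (3.14) give
$$
J(0,w^{k+1})-J(0,w^k)\ge\langle p^k,e\rangle-\mu|w^{k+1}\wedge e| .
$$
Hence
$$
\begin{aligned}
F_k-F_{k+1}&\ge\langle w^{k+1},p^k-p^{k+1}\rangle-\mu|w^{k+1}\wedge e|\\
&=\rho r_{k+1}^2+(1-\rho)\langle w^{k+1},e\rangle-\mu|w^{k+1}\wedge e|\\
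&\ge\rho r_{k+1}^2-\kappa r_{k+1}\|e\| .
\end{aligned}
$$
The last step uses the Cauchy–Schwarz inequality in $\mathbb R^2$ and $(1-\rho)^2+\mu^2\le\kappa^2$. Next,
$$
\kappa r_{k+1}\|e\|\le\theta\rho r_{k+1}^2+\frac{\kappa^2}{4\theta\rho}\|e\|^2 .
$$
Bounding $\|e\|^2$ by (3.2), we obtain
$$
F_k-F_{k+1}\ge(1-\theta)\rho\big[r_{k+1}^2-\gamma(r_k^2-r_{k+1}^2)\big]. \tag{3.16}
$$

Let $t_j:=\sum_{i\ge j}r_i^2$ and $g_j:=G_j/((1-\theta)\rho)\ge0$. Summing (3.1) gives
$$
\rho(2-\rho)t_0+2(1-\theta)\rho^2\sum_{j\ge0}g_j\le d_0^2. \tag{3.17}
$$
Summing (3.16) over $k\ge j$, and using $0\le F_k\le G_k$, gives
$$
t_{j+1}\le\gamma(t_j-t_{j+1})+g_j. \tag{3.18}
$$

We use (3.18) in two ways. With $q:=\gamma/(1+\gamma)$, it says that $\gamma t_{j+1}\le q(\gamma t_j+g_j)$. Therefore
$$
\gamma t_m\le\gamma q^mt_0+\sum_{j<m}g_j .
$$
Summing (3.18) over $j\ge m$ then yields
$$
\sum_{j>m}t_j\le\gamma t_m+\sum_{j\ge m}g_j\le\gamma q^mt_0+\sum_{j\ge0}g_j .
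$$
Since $q\le\exp(-1/(1+\gamma))$, the choice of $m$ ensures that
$$
\gamma q^m\le\frac{2\theta(2-\rho)^2\gamma}{\kappa^2}=\frac{2-\rho}{2(1-\theta)\rho}.
$$
So (3.17) gives $\sum_{j>m}t_j\le d_0^2/(2(1-\theta)\rho^2)$. Finally, $\{r_i\}$ is nonincreasing by (3.2), and hence
$$
\sum_{j>m}t_j=\sum_{i>m}(i-m)r_i^2\ge\tfrac12(k-m)^2r_k^2 .
$$
This proves (3.15). ∎

There is no conflict with the tightness of (1.3). The extremal example in [13] is a planar rotation chosen for the horizon $k$, and its modulus $\kappa$ is of order $\sqrt k$.

To finish, we show that the estimates are sharp even with positive definite proximal terms. Given $\kappa>1$ and $\delta>0$, put $\mu=\sqrt{\kappa^2-1}$. Take $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R$, let $f$ and $g$ be the indicator functions of $[-\mu\delta,\mu\delta]$ and $\{0\}$, and set
$$
\mathcal A=1/\mu,\qquad\mathcal B=0,\qquad c=0,\qquad\sigma=\mathcal S=\mathcal T=1. \tag{3.19}
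$$

**Proposition 3.1.** *This problem has the unique KKT point $0$. It satisfies (3.13), and (C2) with radius $\delta$. Moreover:*

*(a) If $\tilde z^0=0$ and $d_0\le\kappa\delta$, then $d_{k+1}^2=(1-1/b)d_k^2$ and $r_k=d_k/\kappa$ for all $k$.*

*(b) If $\rho=1$ and $\tilde\omega^0=(0,0,d_0)$, then (3.11) is an equality at $k=0$, for every $d_0\ge0$.*

*(c) If $\tilde\omega^0=(\mu\delta,0,\tilde x^0)$ with $\tilde x^0\ge\delta$, then $d_{k+1}\ge d_k-\rho\delta$ for all $k$. Hence, for any $\alpha\in(0,1)$, the inequality $d_{k+1}^2\le\alpha d_k^2$ requires*
$$
k\ge\frac{d_0}{\rho\delta}-\frac1{1-\sqrt\alpha}.
$$

*(d) If $\tilde x^0=(1+\rho k)\delta$ in (c), then $r_k\ge d_0/(\rho k+\kappa)$.*

*Proof.* Here $\mathcal M=I$, and $Qu=w$ means that $w\in\mathcal K(u-w)$. So $Q^{-1}(w)$ is empty if $|w_x|>\delta$, and otherwise
$$
Q^{-1}(w)=\big\{(w_y+\mu w_x,\ w_z,\ w_x-\mu w_y+\nu):\ \nu\in N_{[-\delta,\delta]}(w_x)\big\},
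$$
where $N_{[-\delta,\delta]}$ is the normal cone. The linear part has norm $\kappa$. The normal cone at any point contains the normal cones at nearby points, and it equals $\{0\}$ when $|w_x|<\delta$. This gives the opening assertions.

If $w_z=\nu=0$, then $\|u\|=\kappa\|w\|$ and $G(u,0)=0$, so (3.1) gives the factor $1-1/b$ exactly. Every $u$ with $u_z=0$ and $\|u\|\le\kappa\delta$ is of this form. This proves (a).

In (b), $Qu^0=(-\mu s,0,s)$ with $s=\min\{\delta,d_0/\kappa^2\}$ and $\nu=d_0-\kappa^2s$. Therefore
$$
d_1^2=\mu^2s^2+(d_0-s)^2=d_0^2-(2sd_0-\kappa^2s^2),
$$
and this $s$ is the maximizer in (3.11).

For (c) and (d), note that $Q(\mu\delta,0,x)=(0,0,\delta)$ for all $x\ge\delta$. Thus $r_k\le r_0=\delta$, and $d_{k+1}\ge d_k-\rho\delta$. If $d_{k+1}\le\sqrt\alpha\,d_k$, then
$$
d_0-k\rho\delta\le d_k\le\frac{\rho\delta}{1-\sqrt\alpha},
$$
which proves (c). In (d), we have $u^k=(\mu\delta,0,\delta)$, so $r_k=\delta$. On the other hand, $d_0=\delta\sqrt{\mu^2+(1+\rho k)^2}\le\delta(\kappa+\rho k)$. ∎

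Part (c) shows that the threshold is at least $d_0/(\rho\delta)-O(1)$ for any fixed contraction factor, while the coefficient $(1-\theta)^{-2}$ in (3.9) can be taken arbitrarily close to $1$. Parts (a) and (c) show that both terms in (3.10) are needed, up to absolute constants.

Part (d) and Theorem 3.3 with $\theta\downarrow0$ determine the worst case of $r_k/d_0$ over piecewise linear-quadratic problems satisfying (3.13). For fixed $\kappa>1$ and $\rho$, it equals $(1+o(1))/(\rho k)$ as $k\to\infty$.

The delay $m\sim2b\ln\kappa$ is also optimal as $\kappa\to\infty$ with $\rho$ fixed. Indeed, fix $\vartheta\in(0,1)$, let $m'\le2\vartheta b\ln\kappa$, and take $k=m'+\lceil b\rceil$. By (a), $(k-m')r_k/d_0$ is at least a constant multiple of $\kappa^{1-\vartheta}$, which is unbounded.

## 4 Conclusion

Under calmness, the number of iterations that p-GADMM needs before its linear rate sets in is linear in $d_0/\delta$, and this order is optimal. For piecewise linear-quadratic problems, the unmodified method has a residual bound of order $d_0/k$ after a delay independent of the right-hand side and the linear costs. This is the order that Halpern acceleration [21, 24] provides in general. The local phase still costs on the order of $\kappa^2$ iterations per digit of accuracy, which Proposition 3.1(a) shows to be unavoidable for this method.

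One case remains open. If the KKT set is not a singleton and calmness is known only at the limit, (3.8) applies as soon as the projections $\Pi u^k$ are close to that limit. We have not determined the sharp bound on the time this takes.
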